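\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\ox{\bar x}
\def\HB{\overline{\nabla}{}^2}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Second-order optimality conditions for $C^{1,1}$ optimization problems:\\ finitely many Hessians, and the cones on which one is enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order necessary conditions for $C^{1,1}$ problems attach a separate generalized Hessian to each critical direction. In this paper, we study how far this dependence can be removed. We prove that finitely many multipliers and limiting Hessians serve all critical directions of any disjunctive program satisfying metric subregularity. We then find all closed convex or centrally symmetric cones on which one Hessian always suffices. The convex ones are the subspaces and the products of a subspace with a Lorentz cone. The centrally symmetric ones are those whose complement in their linear span consists of nodal domains of quadratic forms. On every other convex polyhedral cone, starting with $\R^3_+$, the number of Hessians needed is finite but unbounded. Along the way we extend the S-lemma and Yuan's lemma from quadratic forms to $C^{1,1}$ functions. Applications to sparse scalar and multiobjective problems are given.
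\end{abstract}

\section{Introduction}

Functions with a locally Lipschitz gradient, or $C^{1,1}$ functions, occur in optimization as penalty functions, augmented Lagrangians and robust losses. We consider the problem
\begin{equation}\label{P}
\min f(x)\ \ \text{s.t.}\ \ x\in\Omega:=\{x\in\R^n: g(x)\in D\},\tag{P}
\end{equation}
with $C^{1,1}$ data $f\colon\R^n\to\R$, $g\colon\R^n\to\R^m$ and a closed set $D$. Its Lagrangian is $\mathcal L(x,\lambda):=f(x)+\langle\lambda,g(x)\rangle$. If $D$ is a finite union of convex polyhedra, then \eqref{P} is a \emph{disjunctive program}. This class contains nonlinear programs and problems with complementarity or sparsity constraints.

Second-order conditions for $C^{1,1}$ data go back to Hiriart-Urruty et al.\ \cite{HSN}. Versions using the limiting second-order subdifferential were obtained by Chieu et al.\ \cite{CLY} without constraints, by An and Tuyen \cite{AT} for nonlinear programs, and by Huyen et al.\ \cite{HJT1,HJT2} for sparse problems. They all have the following form:
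\begin{equation}\label{basic}
\text{for each critical $d$ there are a multiplier $\lambda$ and a generalized Hessian $H$ with }\langle Hd,d\rangle\ge0.
\end{equation}
Khanh et al.\ \cite{KKMP} proved a condition that holds for all elements of a smaller second-order subdifferential, but that object may be empty.

For $C^2$ data only the multiplier in \eqref{basic} depends on $d$. Removing this dependence is a well-studied subject \cite{BT,Haeser}, whose main tool is Yuan's lemma \cite{Yuan}, a relative of the S-lemma \cite{PT}. For $C^{1,1}$ sparse problems, Huyen et al.\ \cite{HJT2} gave hypotheses under which one multiplier serves all directions. The matrix $H$, however, still varies with $d$, so the condition may involve a continuum of matrices. Compactness does not reduce their number, because the sets $\{d:\langle Hd,d\rangle\ge0\}$ are closed and not open.

\medskip
Our aim is to find out how many matrices are needed in \eqref{basic}. The results are the following.
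\begin{itemize}
\item First, \emph{finitely many suffice}. This holds for every disjunctive program under metric subregularity, with no assumption on the $C^{1,1}$ data and no growth condition (Theorem \ref{thm:DP}). It rests on a Taylor estimate with finitely many Hessians (Theorem \ref{thm:finite}). Under the Abadie constraint qualification alone, uncountably many may be needed (Example \ref{ex:spiral}).

\item Second, \emph{we classify the cones on which one suffices}, among all closed cones that are convex or centrally symmetric (Theorem \ref{thm:class}). In the convex case the result characterizes Lorentz cones. Its positive half follows from $C^{1,1}$ versions of the S-lemma and of Yuan's lemma (Theorem \ref{thm:S}).

\item Third, \emph{convex polyhedral cones obey a dichotomy}: either one Hessian always suffices, or there is no bound at all (Theorem \ref{thm:unbounded}). For nonlinear programs with linearly independent active gradients, the first case occurs exactly when at most two active inequalities have a zero multiplier.
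\end{itemize}

Several earlier works are close to ours. On a subspace, the existence of one positive semidefinite limiting Hessian at a minimizer is a known consequence of Jensen's lemma; see \cite{CIL,IP}. Barbet et al.\ \cite{BDS} studied $C^2$ minorants whose Hessian belongs to the generalized Hessian, whereas we need estimates from above. The centrally symmetric cones in our classification are given by non-intersecting quadratic constraints, a known sufficient condition for exactness of semidefinite relaxations \cite{AKW,AKK}. Here that structure turns out to be necessary as well. The proofs borrow the scheme of blow-up and dimension reduction \cite{Federer}, the comparison of two functions through their ratio from the theory of principal eigenvalues \cite{BNV}, and the exact penalty approach of Ioffe \cite{Ioffe}.

\medskip
Section \ref{sec:pre} collects the tools. Section \ref{sec:finite} treats finitely many Hessians and Section \ref{sec:one} a single one. Section \ref{sec:multi} deals with sparse multiobjective problems, and the last section lists open questions.

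\section{Preliminaries}\label{sec:pre}

We write $\Sigma$ for the unit sphere and $\mathbb S^n$ for the space of symmetric $n\times n$ matrices. A matrix $H\in\mathbb S^n$ is identified with the quadratic form $H[d]:=\langle Hd,d\rangle$. The \emph{Lorentz cone} is
\[
\mathbb L^b:=\{(t,u)\in\R\times\R^{b-1}:t\ge\|u\|\},\qquad b\ge1.
\]
Thus $\mathbb L^1=\R_+$, and $\mathbb L^2$ is linearly isomorphic to $\R^2_+$. A function $u$ is \emph{$2$-homogeneous} if $u(tx)=t^2u(x)$ for all $t\ge0$. The contingent cone to $X$ at $\ox$ is denoted by $T_X(\ox)$. The \emph{inner tangent cone} is
\[
T^{\rm in}_X(\ox):=\{d:\dist(\ox+td,X)=o(t)\text{ as }t\downarrow0\}.
\]

\begin{definition}[{see \cite[Theorem 13.52]{RW}}]
Let $\Phi=(\varphi_1,\dots,\varphi_p)$ have components in $C^{1,1}(\R^n)$. The \emph{Hessian bundle} $\HB\Phi(\ox)$ consists of all limits of $(\nabla^2\varphi_1(x_k),\dots,\nabla^2\varphi_p(x_k))$, where $x_k\to\ox$ and every $\nabla\varphi_j$ is differentiable at $x_k$. For $p=1$ its elements are called \emph{limiting Hessians}.
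\end{definition}

The bundle is nonempty and compact, and $\co\HB\varphi(\ox)$ is the generalized Hessian of \cite{HSN}. The limiting second-order subdifferential $\partial^2\varphi(\ox)(d)=\partial\langle d,\nabla\varphi\rangle(\ox)$ satisfies
\begin{equation}\label{mord}
\{Hd:H\in\HB\varphi(\ox)\}\subset\partial^2\varphi(\ox)(d)\subset\{Hd:H\in\co\HB\varphi(\ox)\}.
\end{equation}
Bundles of a Lagrangian are always taken with respect to $x$.

\begin{definition}
A set $\mathcal H\subset\mathbb S^n$ \emph{covers} a cone $K$ if for each $d\in K$ there is $H\in\mathcal H$ with $H[d]\ge0$.
\end{definition}

By \eqref{mord}, the basic second-order condition of \cite{HJT2} says exactly that the union of the sets $\HB\mathcal L(\ox,\lambda)$ over all multipliers covers the linearized cone.

For fixed $\ox$ and $t>0$, put
\[
R_t\varphi(d):=\frac{\varphi(\ox+td)-\varphi(\ox)-t\langle\nabla\varphi(\ox),d\rangle}{t^2},\qquad \delta_tF(d):=\frac{F(td)}{t^2}.
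\]
We call the maps $\delta_t$ \emph{dilations}. Convergence of functions means locally uniform convergence together with their gradients.

\begin{definition}
A \emph{blow-up} of $\Phi$ is a limit $F=(F_1,\dots,F_p)$ of $R_{t_k}\Phi$ with $t_k\downarrow0$. The set of blow-ups is denoted by $\mathcal T(\Phi)$. For a nonempty compact convex set $\mathcal C\subset\mathbb S^n$, let $\mathcal F(\mathcal C)$ be the set of $u\in C^{1,1}(\R^n)$ with $u(0)=0$, $\nabla u(0)=0$ and $\nabla^2u\in\mathcal C$ almost everywhere.
\end{definition}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[\rm(i)] Each sequence $t_k\downarrow0$ has a subsequence along which $R_{t_k}\Phi$ converges.
\item[\rm(ii)] The sets $\mathcal T(\Phi)$ and $\mathcal F(\mathcal C)$ are compact and invariant under dilations.
\item[\rm(iii)] If $F\in\mathcal T(\Phi)$, then $F_j\in\mathcal F(\co\HB\varphi_j(\ox))$ for each $j$.
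\item[\rm(iv)] If $d_t\to d$ as $t\downarrow0$, then $R_t\Phi(d_t)-R_t\Phi(d)\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The functions $R_t\varphi_j$ and their gradients vanish at $0$. On each ball, for small $t$, these gradients have a common Lipschitz constant. This gives (iv), and the Arzel\`a--Ascoli theorem gives (i) and the compactness of $\mathcal T(\Phi)$. Invariance follows from $\delta_rR_t=R_{rt}$ and $\nabla^2(\delta_ru)(x)=\nabla^2u(rx)$.

Along a convergent sequence with bounded Hessians, the Hessians converge weak$^*$ in $L^\infty$ on balls. Such convergence preserves almost everywhere membership in a closed convex set. Hence $\mathcal F(\mathcal C)$ is compact. Assertion (iii) follows in the same way, since the distance from $\nabla^2\varphi_j(\ox+td)$ to $\HB\varphi_j(\ox)$ tends to $0$ uniformly for bounded $d$.
\end{proof}

The next result is Jensen's lemma combined with Rademacher's theorem.

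\begin{lemma}[{see \cite[Lemma A.3]{CIL}}]\label{lem:jensen}
Let $u\in C^{1,1}(\R^n)$ have a strict local minimum at $y$. In every neighborhood of $y$, the points $x$ at which $\nabla u$ is differentiable and $\nabla^2u(x)\succeq0$ form a set of positive Lebesgue measure.
\end{lemma}

\begin{definition}
A \emph{nodal domain} of a quadratic form $Q$ on a subspace $V$ is a connected component of $\{x\in V:Q[x]\ne0\}$.
\end{definition}

The following facts are seen by diagonalizing $Q$. Boundaries are taken in $V$.
\begin{enumerate}
\item[(Q1)] If $U$ is a nodal domain, then $U\cup(-U)$ is $\{Q>0\}$ or $\{Q<0\}$. One has $U\ne-U$ exactly when $Q$ has a single eigenvalue of the corresponding sign.
\item[(Q2)] If $Q$ is indefinite and $U$ is a nodal domain, then $\bd U\cup(-\bd U)=\{Q=0\}$, and the points outside $\ker Q$ are dense in $\bd U$.
\end{enumerate}

\section{Second-order optimality conditions with finitely many Hessians}\label{sec:finite}

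All results of this section come from the following estimate.

\begin{theorem}[Finite Taylor estimate]\label{thm:finite}
Let $\varphi_1,\dots,\varphi_p\in C^{1,1}(\R^n)$. There are finite sets $\mathcal H_j\subset\HB\varphi_j(\ox)$ such that, for each $d\in\R^n$, some sequence $t_k\downarrow0$ satisfies
\[
\lim_{k\to\infty}2R_{t_k}\varphi_j(d)\le\max_{H\in\mathcal H_j}H[d],\qquad j=1,\dots,p.
\]
In particular, $\mathcal H_1\cup\dots\cup\mathcal H_p$ covers the cone of all $d$ with $\liminf_{t\downarrow0}\max_jR_t\varphi_j(d)\ge0$.
\end{theorem}

\begin{proof}
\textbf{Step 1. An extremal majorant.} Put $\mathcal C_j:=\co\HB\varphi_j(\ox)$. Let $\mathcal A$ be the set of $F\in\prod_j\mathcal F(\mathcal C_j)$ such that for each $d$ there is $G\in\mathcal T(\Phi)$ with $G(d)\le F(d)$ componentwise. By Lemma \ref{lem:basic}, $\mathcal A$ contains $\mathcal T(\Phi)$, is compact, and is invariant under dilations. Replacing $F_j$ by a larger member of $\mathcal F(\mathcal C_j)$ keeps $F$ in $\mathcal A$.

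For a differentiable function $u$, define the subspace
\[
W(u):=\{w\in\R^n:\ x\mapsto\langle\nabla u(x),w\rangle\text{ is linear}\}.
\]
Choose $\bar F\in\mathcal A$ maximizing $\sum_j\dim W(\bar F_j)$, and put $W_j:=W(\bar F_j)$. Let $B_j\in\mathcal C_j$ be the Hessian of $\bar F_j$ at some point. For $w\in W_j$ the vector $\nabla^2\bar F_j(x)w$ does not depend on $x$. Hence $\bar F_j\in\mathcal F(\mathcal E_j)$, where
\[
\mathcal E_j:=\{H\in\mathcal C_j:Hw=B_jw\ \ \forall w\in W_j\}.
\]
Every $u\in\mathcal F(\mathcal E_j)$ satisfies $\langle\nabla u(x),w\rangle=\langle B_jw,x\rangle$ for $w\in W_j$. Therefore $W(u)\supset W_j$, and $2u-B_j[\cdot]$ is invariant under translations by $W_j$.

The set $\mathcal M:=\mathcal A\cap\prod_j\mathcal F(\mathcal E_j)$ contains $\bar F$, is compact, and is invariant under dilations. By maximality,
\begin{equation}\label{maximal}
W(F_j)=W_j\qquad\text{for all }F\in\mathcal M\text{ and all }j.
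\end{equation}

\textbf{Step 2. A strict inequality.} Put $\sigma_j(d):=\max_{H\in\mathcal E_j}H[d]$. We claim that
\begin{equation}\label{strict}
2F_j(d)<\sigma_j(d)\qquad\text{for all }F\in\mathcal M\text{ and }d\notin W_j.
\end{equation}
Fix $j$ and $d\notin W_j$, and write $\sigma:=\sigma_j(d)$. For every $u\in\mathcal F(\mathcal E_j)$ and $y\in\R^n$,
\begin{equation}\label{concave}
t\mapsto u(y+td)-\tfrac12\sigma t^2\quad\text{is concave}.
\end{equation}
This holds for almost every $y$ by Fubini's theorem, and then for all $y$ by continuity. For $y=0$ the function in \eqref{concave} vanishes at $0$ together with its derivative, so it is nonpositive.

Suppose that \eqref{strict} fails for some $F\in\mathcal M$. By concavity, $F_j(td)=\frac12\sigma t^2$ for $t\in[0,1]$. Replacing $F$ by a cluster point of $\delta_rF$ as $r\downarrow0$, we may assume that $u:=F_j$ satisfies $u(td)=\frac12\sigma t^2$ for all $t\ge0$. For $0<r<t$, the function
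\[
y\mapsto u(y+rd)-\Big(1-\frac rt\Big)u(y)-\frac rt\,u(y+td)+\tfrac12\sigma r(t-r)
\]
is nonnegative by \eqref{concave} and vanishes at $y=0$. Its gradient at $0$ is thus zero, that is, $\nabla u(rd)=\frac rt\nabla u(td)$. It follows that $\nabla u(td)=ta$ for all $t\ge0$, where $a:=\nabla u(d)$ and $\langle a,d\rangle=\sigma$.

We now move the base point to infinity along $d$. For $t\ge0$ put
\[
u_t(y):=u(td+y)-u(td)-\langle\nabla u(td),y\rangle=u(y+td)-\tfrac12\sigma t^2-t\langle a,y\rangle.
\]
The first expression shows that $u_t\in\mathcal F(\mathcal E_j)$, so $t\mapsto u_t(y)$ is bounded. The second shows that this function is concave. A bounded concave function on $[0,\infty)$ is nondecreasing. Hence $u_t$ increases to some $u_\infty\in\mathcal F(\mathcal E_j)$ with $u_\infty\ge u_0=u$. Replacing $F_j$ by $u_\infty$ therefore gives an element of $\mathcal M$.

Since $\langle a,d\rangle=\sigma$, we have
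\[
u_t(y+rd)=u_{t+r}(y)+r\langle a,y\rangle+\tfrac12\sigma r^2\qquad\text{for }r,t\ge0.
\]
Letting $t\to\infty$ and differentiating at $r=0$, we get $\langle\nabla u_\infty(y),d\rangle=\langle a,y\rangle$. Thus $d\in W(u_\infty)$, which contradicts \eqref{maximal}. This proves \eqref{strict}.

\textbf{Step 3. Discretization.} By \eqref{strict} and the compactness of $\mathcal M\times(W_j^\perp\cap\Sigma)$, there is $\eta>0$ with $2F_j(d)\le\sigma_j(d)-\eta$ on this set. Applying this to the dilations of $\bar F$ gives
\[
2\bar F_j(d)\le\sigma_j(d)-\eta\|d\|^2\qquad\forall d\in W_j^\perp.
\]
Let $\mathcal N_j\subset\mathcal E_j$ be a finite $\eta$-net in the operator norm. Then $2\bar F_j(d)\le\max_{H\in\mathcal N_j}H[d]$ on $W_j^\perp$. After $B_j[d]$ is subtracted, both sides are invariant under translations by $W_j$. So the inequality holds on all of $\R^n$.

Each element of $\mathcal N_j$ is a convex combination of finitely many limiting Hessians. Let $\mathcal H_j$ collect them. Then $2\bar F_j\le\max_{H\in\mathcal H_j}H[\cdot]$, and the theorem follows from $\bar F\in\mathcal A$.
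\end{proof}

Now let $D=\bigcup_iP_i$ be a finite union of convex polyhedra, and let $\ox\in\Omega$. For each $i$ with $g(\ox)\in P_i$, the \emph{critical cone} and the \emph{multiplier set} of the $i$-th branch are
\begin{align*}
K_i&:=\{d:\nabla g(\ox)d\in T_{P_i}(g(\ox)),\ \langle\nabla f(\ox),d\rangle\le0\},\\
\Lambda_i&:=\{\lambda\in N_{P_i}(g(\ox)):\nabla_x\mathcal L(\ox,\lambda)=0\},
\end{align*}
where $N_{P_i}$ is the normal cone of convex analysis. The \emph{metric subregularity constraint qualification} (MSCQ) holds at $\ox$ if, for some $\kappa>0$, one has $\dist(x,\Omega)\le\kappa\dist(g(x),D)$ for all $x$ near $\ox$.

\begin{theorem}[Necessary optimality conditions]\label{thm:DP}
Let $\ox$ be a local optimal solution of the disjunctive program \eqref{P} at which the MSCQ holds. For each $i$ with $g(\ox)\in P_i$, there are finitely many $\lambda^1,\dots,\lambda^N\in\Lambda_i$ and $H_k\in\HB\mathcal L(\ox,\lambda^k)$ such that
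\[
\max_{1\le k\le N}\langle H_kd,d\rangle\ge0\qquad\forall d\in K_i.
\]
\end{theorem}

\begin{proof}
Write $\dist_\infty$ for the distance in the maximum norm. Since $f$ is locally Lipschitz and $P_i\subset D$, the MSCQ gives $c>0$ such that
\[
f(x)-f(\ox)+c\dist_\infty(g(x),P_i)\ge0\qquad\text{for $x$ near }\ox.
\]
Near $g(\ox)$ the set $P_i$ coincides with $g(\ox)+T_{P_i}(g(\ox))$. By the dual formula for the distance to a convex cone, the last inequality reads
\begin{equation}\label{penalty}
\max_{\lambda\in\Theta}\big[\mathcal L(x,\lambda)-\mathcal L(\ox,\lambda)\big]\ge0,\qquad\Theta:=\{\lambda\in N_{P_i}(g(\ox)):\|\lambda\|_1\le c\}.
\end{equation}

Take $d\in K_i$, so that $\langle\nabla_x\mathcal L(\ox,\lambda),d\rangle\le0$ on the polytope $\Theta$. Let $t_k\downarrow0$ be any sequence along which $R_{t_k}(f,g)$ converges. Then $b(\lambda):=\lim_kR_{t_k}\mathcal L(\cdot,\lambda)(d)$ is affine in $\lambda$. Insert $x=\ox+t_kd+t_k^2w$ in \eqref{penalty}, divide by $t_k^2$, and use Lemma \ref{lem:basic}(iv). This yields
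\[
\max_{\lambda\in\Theta}\big[b(\lambda)+\langle\nabla_x\mathcal L(\ox,\lambda),w\rangle\big]\ge0\qquad\forall w\in\R^n.
\]
By linear programming duality, the polytope $\Theta\cap\Lambda_i$ is nonempty and $b$ is nonnegative at one of its vertices. These vertices $\lambda^1,\dots,\lambda^p$ depend neither on $d$ nor on $(t_k)$. Hence
\begin{equation}\label{liminfmax}
\liminf_{t\downarrow0}\max_jR_t\mathcal L(\cdot,\lambda^j)(d)\ge0\qquad\forall d\in K_i.
\end{equation}
It remains to apply Theorem \ref{thm:finite} to $\varphi_j:=\mathcal L(\cdot,\lambda^j)$.
\end{proof}

\begin{remark}
Suppose that $f(x)\ge f(\ox)+\rho\|x-\ox\|^2$ for feasible $x$ near $\ox$. Applying the theorem to $f-\rho\|\cdot-\ox\|^2$ gives $\max_kH_k[d]\ge2\rho\|d\|^2$ on $K_i$. The same device works for the other necessary conditions below.
\end{remark}

We turn to the problem studied in \cite{HJT2}, with an integer $0<s<m$:
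\begin{equation}\label{SP}
\min f(x)\ \ \text{s.t.}\ \ \|g(x)\|_0\le s,\tag{SP}
\end{equation}
where $\|z\|_0$ counts the nonzero entries of $z$. Put $S_J:=\mathrm{span}\{e_i:i\in J\}$, and let $\mathcal J(\ox)$ be the family of index sets $J$ with $|J|=s$ and $g(\ox)\in S_J$. The linearized cone is
\[
L(\ox):=\bigcup_{J\in\mathcal J(\ox)}V_J,\qquad V_J:=\{d:\langle\nabla g_i(\ox),d\rangle=0\ \ \forall i\in J^c\}.
\]
The set $\Lambda(\ox)$ consists of all $\lambda\in\bigcup_{J\in\mathcal J(\ox)}S_{J^c}$ with $\nabla_x\mathcal L(\ox,\lambda)=0$. As in \cite{HJT2}, the \emph{Abadie constraint qualification} (ACQ) means $T_\Omega(\ox)=L(\ox)$. The \emph{Mangasarian--Fromovitz constraint qualification} (MFCQ) means that $\{\nabla g_i(\ox):i\in J^c\}$ is linearly independent for each $J\in\mathcal J(\ox)$.

\begin{theorem}\label{thm:SP}
Let $\ox$ be a local optimal solution of \eqref{SP}.
\begin{enumerate}
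\item[\rm(i)] If $L(\ox)\subset T^{\rm in}_\Omega(\ox)$, then a finite subset of $\bigcup_{\lambda\in\Lambda(\ox)}\HB\mathcal L(\ox,\lambda)$ covers $L(\ox)$.
\item[\rm(ii)] Under the MFCQ there is one $\lambda\in\Lambda(\ox)$ such that a finite subset of $\HB\mathcal L(\ox,\lambda)$ covers $L(\ox)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Each subspace $V_J$ consists of tangent directions, so $\nabla f(\ox)\perp V_J$. Hence there is $\lambda_J\in S_{J^c}$ with $\nabla_x\mathcal L(\ox,\lambda_J)=0$. Given $d\in L(\ox)$, choose $d_t\to d$ with $x_t:=\ox+td_t\in\Omega$. For each small $t$ there is $J\in\mathcal J(\ox)$ with $g(x_t)\in S_J$, and then
\[
t^2R_t\mathcal L(\cdot,\lambda_J)(d_t)=f(x_t)-f(\ox)\ge0.
\]
Lemma \ref{lem:basic}(iv) and Theorem \ref{thm:finite} give the assertion.

(ii) Near $\ox$ each branch $g^{-1}(S_J)$ is a $C^1$ manifold with tangent space $V_J$, so the hypothesis of (i) holds. Put $r:=m-s$ and $I:=\{i:g_i(\ox)=0\}$. The sets $J^c$ are exactly the $r$-element subsets of $I$.

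If $\{\nabla g_i(\ox):i\in I\}$ contains $r+1$ independent vectors, then $\nabla f(\ox)$ lies in the span of any $r$ of them. Thus $\nabla f(\ox)=0$, and we may take every $\lambda_J=0$. Otherwise all the $V_J$ coincide, and the points $x_t$ may be chosen on one fixed branch. In both cases the proof of (i) uses a single multiplier.
\end{proof}

Part (ii) implies the strong second-order condition of \cite{HJT2}, without the complementary slackness or intersection hypotheses used there. In part (i), the inner tangent cone cannot be replaced by the contingent cone.

\begin{example}\label{ex:spiral}
For small $r>0$ let $\theta(r):=\log\log(1/r)$ and $u(r):=(\cos\theta(r),\sin\theta(r))$. Near $\ox=0\in\R^2$ put
\[
f(x):=-\langle u(\|x\|),x\rangle^2,\qquad f(0):=0,\qquad g:=(f^2,1),\qquad s:=1.
\]
Since $r\theta'(r)\to0$ and $r^2\theta''(r)\to0$, we have $\nabla^2f(x)=-2u(\|x\|)u(\|x\|)^T+o(1)$ and $\nabla^2g_1(x)\to0$ as $x\to0$. So the data are $C^{1,1}$ near $0$. Locally $\Omega=\{f=0\}$, and $0$ is a local optimal solution.

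Because $\theta(r)\to\infty$, we have $T_\Omega(0)=\R^2=L(0)$, so the ACQ holds. For every $\lambda$, the bundle $\HB\mathcal L(0,\lambda)$ equals $\{-2uu^T:\|u\|=1\}$. Each of these matrices is nonnegative on one line only. Hence no countable family of them covers $L(0)$.
\end{example}

\section{Second-order optimality conditions with one Hessian}\label{sec:one}

We first extend the S-lemma and Yuan's lemma. The following lemma produces a limiting Hessian from a local minimum of a blow-up.

\begin{lemma}\label{lem:touch}
Let $F\in\mathcal T(\Phi)$, $\theta\in\R^p$, and let $V$ be a subspace. If the restriction of $\sum_j\theta_jF_j$ to $V$ has a local minimum, then $\sum_j\theta_jH_j$ is nonnegative on $V$ for some $(H_1,\dots,H_p)\in\HB\Phi(\ox)$.
\end{lemma}

\begin{proof}
Let $G:=\sum_j\theta_jF_j=\lim_kG_k$, where $G_k:=\sum_j\theta_jR_{t_k}\varphi_j$. Let $y\in V$ be the local minimizer, so that $\nabla G(y)\in V^\perp$. If $\ell$ is a Lipschitz constant of $\nabla G$, then for small $v\in V$ and $w\in V^\perp$,
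\[
G(y+v+w)\ge G(y)+\langle\nabla G(y),w\rangle-\ell\|v\|\|w\|-\tfrac\ell2\|w\|^2.
\]
Fix $\varepsilon>0$ and put $\psi(x):=-\langle\nabla G(y),x\rangle+\varepsilon\|x-y\|^2+M\dist(x,V)^2$. For large $M$, the function $G+\psi$ has a strict local minimum at $y$ in $\R^n$. Hence, for large $k$, $G_k+\psi$ has a local minimizer $y_k$, with $y_k\to y$.

Apply Lemma \ref{lem:jensen} to $G_k+\psi+\varepsilon\|\cdot-y_k\|^2$. Since the set it provides has positive measure, we find $x_k\to y$ such that every $\nabla\varphi_j$ is differentiable at $\ox+t_kx_k$ and
\[
\sum_j\theta_j\nabla^2\varphi_j(\ox+t_kx_k)[v]\ge-4\varepsilon\|v\|^2\qquad\forall v\in V.
\]
Pass to cluster points, first as $k\to\infty$ and then as $\varepsilon\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:ratio}
Let $\Phi=(\varphi_1,\varphi_2)$. Let $U$ be a relatively open subset of a subspace $V$ with $tU=U$ for all $t>0$. Assume that every $F\in\mathcal T(\Phi)$ satisfies
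\[
\max\{F_1,F_2\}\ge0\ \text{ on }U,\qquad F_1\ge0\ \text{ on }\bd U,
\]
and that, for some $F\in\mathcal T(\Phi)$, $F_1$ is negative somewhere in $U$. Then there are $\tau\in[0,1]$ and $(H_1,H_2)\in\HB\Phi(\ox)$ such that $\tau H_1+(1-\tau)H_2$ is nonnegative on $V$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. Let $\mu$ be the maximum of $-F_1(y)/(F_2(y)+\varepsilon)$ over the compact set
\[
E:=\{(F,y)\in\mathcal T(\Phi)\times(\mathrm{cl}\,U\cap\Sigma):F_1(y)\le0\le F_2(y)\}.
\]
If $F\in\mathcal T(\Phi)$, $x\in U$ and $F_1(x)<0$, then $(\delta_{\|x\|}F,\,x/\|x\|)\in E$. Hence $E\ne\emptyset$, $\mu>0$, and for all such $F$ and $x$,
\begin{equation}\label{ratio}
F_1(x)+\mu\big(F_2(x)+\varepsilon\|x\|^2\big)\ge0.
\end{equation}
Let $(F,y)$ attain the maximum. Then $F_1(y)<0$, so $y\in U$. Thus \eqref{ratio} holds for all $x\in V$ near $y$, with equality at $y$.

Apply Lemma \ref{lem:touch} to $(\varphi_1,\varphi_2+\varepsilon\|\cdot-\ox\|^2)$ with weights $\tau:=1/(1+\mu)$ and $1-\tau$. We obtain $(H_1,H_2)\in\HB\Phi(\ox)$ with $(\tau H_1+(1-\tau)H_2)[v]\ge-2\varepsilon\|v\|^2$ on $V$. Let $\varepsilon\downarrow0$ and use the compactness of $[0,1]\times\HB\Phi(\ox)$.
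\end{proof}

Write $\varphi''_-(d):=\liminf_{t\downarrow0}2R_t\varphi(d)$ for the lower second-order directional derivative at $\ox$. By Lemma \ref{lem:basic}, it equals $\min\{2F(d):F\in\mathcal T(\varphi)\}$.

\begin{theorem}[Yuan's lemma and the S-lemma for $C^{1,1}$ functions]\label{thm:S}
Let $V$ be a subspace and $\varphi,\varphi_1,\varphi_2\in C^{1,1}(\R^n)$.
\begin{enumerate}
\item[\rm(i)] If $\liminf_{t\downarrow0}\max\{R_t\varphi_1(d),R_t\varphi_2(d)\}\ge0$ for all $d\in V$, then for some $\tau\in[0,1]$ a limiting Hessian of $\tau\varphi_1+(1-\tau)\varphi_2$ at $\ox$ is nonnegative on $V$.
\item[\rm(ii)] Let $Q$ be a quadratic form on $V$ that takes a positive value, and let $U$ be one of its nodal domains. Assume that either
\begin{enumerate}
\item[\rm(a)] $Q>0$ and $\varphi''_-\ge0$ on $U$; or
\item[\rm(b)] $Q<0$ on $U$, $\varphi''_-\ge0$ on $\bd U$, and $\varphi''_-$ is negative somewhere in $U$.
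\end{enumerate}
Then there are $H\in\HB\varphi(\ox)$ and $\mu\ge0$ with $H[d]\ge\mu Q[d]$ for all $d\in V$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If some blow-up has $F_1$ negative somewhere in $V$, use Lemma \ref{lem:ratio} with $U=V$. Otherwise $0$ minimizes $F_1$ on $V$, and Lemma \ref{lem:touch} applies with $\theta=(1,0)$.

(ii) Extend $Q$ to $\R^n$ and put $\psi:=-\frac12Q[\cdot-\ox]$. Apply Lemma \ref{lem:ratio} to $(\psi,\varphi)$ in case (a) and to $(\varphi,\psi)$ in case (b). In both cases we obtain $\beta\in[0,1]$ and $H\in\HB\varphi(\ox)$ such that $\beta H-(1-\beta)Q$ is nonnegative on $V$. Since $Q$ takes a positive value, $\beta>0$. Put $\mu:=(1-\beta)/\beta$.
\end{proof}

The next theorem shows that, for convex or centrally symmetric cones, Theorem \ref{thm:S} accounts for every case in which one Hessian always suffices.

\begin{theorem}[Classification]\label{thm:class}
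Let $K\subset\R^n$ be a closed cone that is convex or satisfies $K=-K$, and let $V:=\mathrm{span}\,K$. The following assertions are equivalent.
\begin{enumerate}
\item[\rm(i)] For every $\varphi\in C^{1,1}(\R^n)$ with $\varphi''_-\ge0$ on $K$, some $H\in\HB\varphi(\ox)$ is nonnegative on $K$.
\item[\rm(ii)] For every $2$-homogeneous $\varphi\in C^{1,1}(\R^n)$ that is positive on $K\setminus\{0\}$, some $H\in\co\HB\varphi(0)$ is nonnegative on $K$.
\item[\rm(iii)] In the convex case, $K$ is a subspace or is linearly isomorphic to some $\R^a\times\mathbb L^b$. In the case $K=-K$, every connected component of $V\setminus K$ is a nodal domain of some quadratic form on $V$.
\end{enumerate}
\end{theorem}

The counterexamples needed for (ii)$\Rightarrow$(iii) are superharmonic functions, supplied by the following lemma.

\begin{lemma}\label{lem:super}
Let $Q\in\mathbb S^n\setminus\{0\}$ have trace zero. Let $Z\subset\{Q=0\}$ be a closed cone that does not contain the boundary of any nodal domain of $Q$. Then there is a $2$-homogeneous function $G$, smooth outside the origin, such that $G>0$ on $Z\setminus\{0\}$ and $\Delta G<0$ on $\R^n\setminus\{0\}$.
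\end{lemma}

\begin{proof}
Note that $Q$ is indefinite and $n\ge2$. If $G$ is the $2$-homogeneous extension of $h\in C^\infty(\Sigma)$, then on $\Sigma$ we have $\Delta G=Ah:=\Delta_\Sigma h+2nh$, where $\Delta_\Sigma$ is the Laplace--Beltrami operator.

Suppose that no $G$ as in the statement exists. Then the subspace $\{(-Ah,h|_Z):h\in C^\infty(\Sigma)\}$ of $C(\Sigma)\times C(Z\cap\Sigma)$ misses the open cone of pairs of positive functions. By the Hahn--Banach theorem, there are nonnegative finite measures $\mu$ on $\Sigma$ and $\nu$ on $Z\cap\Sigma$, not both zero, with
\begin{equation}\label{dual}
\int Ah\,d\mu=\int h\,d\nu\qquad\forall h\in C^\infty(\Sigma).
\end{equation}
Thus $A\mu=\nu$ in the sense of distributions. By elliptic regularity, on $\Sigma\setminus Z$ the measure $\mu$ has a smooth density $u\ge0$ with $Au=0$.

Let $U$ be a nodal domain and $O:=U\cap\Sigma$, a connected open subset of $\Sigma\setminus Z$. We claim that $u=0$ on $O$. If not, then $u>0$ on $O$ by the strong minimum principle, because $\Delta_\Sigma u\le0$. The function $w:=|Q[\cdot]|$ also solves $Aw=0$ on $O$, since $\tr Q=0$. For $\varepsilon>0$, the function $\psi:=\max\{w-\varepsilon,0\}$ on $O$ is Lipschitz with compact support. We use Picone's identity, testing $Au=0$ with $\psi^2/u$ and $Aw=0$ with $\psi$. With gradients taken on $\Sigma$, this gives
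\[
\int_Ou^2\Big\|\nabla\frac\psi u\Big\|^2=\int_O\Big(\|\nabla\psi\|^2-\Big\langle\nabla u,\nabla\frac{\psi^2}u\Big\rangle\Big)=2n\int_O(w\psi-\psi^2)=2n\varepsilon\int_O\psi.
\]
Letting $\varepsilon\downarrow0$, Fatou's lemma shows that $\nabla(w/u)=0$. So $u=cw$ on $O$ for some $c>0$.

By (Q2) and the hypothesis on the closed cone $Z$, there is a unit vector $z\in\bd U\setminus Z$ with $Qz\ne0$. Near $z$ the function $u$ is smooth and nonnegative, and $u(z)=0$. Hence $\nabla u(z)=0$. On the other hand, approaching $z$ within $O$ gives $\|\nabla u(z)\|=2c\|Qz\|\ne0$. This contradiction proves the claim.

Consequently $\mu$ is concentrated on $\{Q=0\}$. On this set the function $h(x):=Q[x]^2$ satisfies $h=0$ and $Ah=8\|Qx\|^2$. By \eqref{dual}, $\mu$ is supported in $\ker Q$, and so is $\nu=A\mu$. Finally take $h(x):=\|Qx\|^2$, for which $Ah=2\tr Q^2>0$. Then \eqref{dual} gives $\mu=0$ and hence $\nu=0$, a contradiction.
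\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
The implication (i)$\Rightarrow$(ii) is clear.

(iii)$\Rightarrow$(i). If $\varphi''_-\ge0$ on all of $V$, use Theorem \ref{thm:S}(i) with $\varphi_1=\varphi_2=\varphi$. This settles the case $K=V$. If $K\cong\R^a\times\mathbb L^b$, then $K$ is the closure of a nodal domain on which $t^2-\|u\|^2$ is positive, and Theorem \ref{thm:S}(ii)(a) applies.

It remains to treat $K=-K$ when $\varphi''_-(y)<0$ for some $y\in V$. The component $U$ of $V\setminus K$ containing $y$ is a nodal domain of a form $Q$, and we may assume $Q<0$ on $U$. By (Q1) and symmetry, $Q\ge0$ on $K$. The form $Q$ takes a positive value, since otherwise $K\subset\ker Q\ne V$. As $\bd U\subset K$, Theorem \ref{thm:S}(ii)(b) gives the required $H$.

(ii)$\Rightarrow$(iii). Composing functions on $V$ with the orthogonal projection onto $V$, we may assume that $V=\R^n$. Call $Q\in\mathbb S^n\setminus\{0\}$ \emph{tight} if $Q\ge0$ on $K$ and $Z_Q:=K\cap\{Q=0\}$ spans $\R^n$.

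\textbf{Step 1.} \emph{Every tight $Q$ is indefinite, and $K$ contains the boundary of one of its nodal domains.}

Property (ii) is invariant under linear changes of variables, so we may assume that $e_1,\dots,e_n\in Z_Q$. Then $\tr Q=0$, and $Q$ is indefinite. If the second assertion fails, Lemma \ref{lem:super} with $Z=Z_Q$ provides a function $G$. On the compact set $K\cap\Sigma\cap\{G\le0\}$ the form $Q$ is positive. Hence $\varphi:=G+MQ[\cdot]$ is positive on $K\setminus\{0\}$ for large $M$.

Outside the origin, $\nabla^2\varphi$ is continuous and constant along rays. So $\varphi\in C^{1,1}(\R^n)$ and $\HB\varphi(0)=\nabla^2\varphi(\Sigma)$. Since $\Delta\varphi=\Delta G<0$, every $H\in\co\HB\varphi(0)$ has $\sum_iH[e_i]<0$. As $e_i\in K$, this contradicts (ii).

\textbf{Step 2.} \emph{For each $x\notin K\cup(-K)$ there is a tight $Q$ with $Q[x]<0$.}

Let $C$ be the convex cone of finite sums of matrices $vv^T$ with $v\in K$. It is closed, being generated by a compact set of matrices of trace one. It does not contain $xx^T$, because $xx^T=\sum_iv_iv_i^T$ forces every $v_i$ to be a multiple of $x$. If $xx^T\notin\mathrm{span}\,C$, choose $Q\perp C$ with $Q[x]<0$. Then $Z_Q=K$, so $Q$ is tight.

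Now let $xx^T\in\mathrm{span}\,C$. Since $K$ spans $\R^n$, the relative interior of $C$ contains a positive definite matrix $X_0$. The segment from $X_0$ to $xx^T$ meets the relative boundary of $C$ at a point
\[
X=(1-t)X_0+txx^T,\qquad0<t<1.
\]
A supporting hyperplane at $X$ gives $Q$ that is nonnegative on $K$ and satisfies $\tr(QX)=0<\tr(QX_0)$. Hence $Q[x]<0$. Write $X=\sum_iv_iv_i^T$ with $v_i\in K$. The $v_i$ lie in $Z_Q$, and they span $\R^n$ because $X$ is positive definite. So $Q$ is tight.

\textbf{Step 3.} Let $K=-K$ and $x\notin K$, and take $Q$ from Step 2. By Step 1 and (Q2), $\{Q=0\}\subset K$. The nodal domain of $Q$ containing $x$ is open, connected and disjoint from $K$, and its boundary lies in $K$. It is therefore the component of $\R^n\setminus K$ containing $x$.

\textbf{Step 4.} Let $K$ be convex. If $K\cup(-K)=\R^n$, then $K$ is $\R^n$ or a half-space, and (iii) holds. Otherwise Steps 1 and 2 give a tight $Q$ and a nodal domain $U$ with $\bd U\subset K$.

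Pick $w$ at which $Q$ has the sign opposite to its sign on $U$. Each line $y+\R w$ with $y\in U$ leaves $U$ in both directions, so $U\subset K$ by convexity. By (Q2), every zero of $Q$ is a limit of points where $Q<0$. Thus the connected set $\mathrm{int}\,K$ lies in $\{Q>0\}$, and so $\mathrm{int}\,K=U$. Since $U$ is convex and $0\notin U$, we have $U\ne-U$. By (Q1), $Q$ has exactly one positive eigenvalue. Hence $K=\mathrm{cl}\,U\cong\R^a\times\mathbb L^b$.
\end{proof}

\begin{example}
One Hessian suffices on $\{Q\ge0\}$ and on $\{Q=0\}$ for any quadratic form $Q$, for instance on the cone of singular $2\times2$ matrices. It also suffices on the complement of any family, possibly infinite, of pairwise disjoint open double circular cones.

On $\{z\in\R^m:\|z\|_0\le s\}$ with $0<s<m$, it suffices only for $m=2$. Indeed, by Step 3 the cone must contain a hypersurface, so $s=m-1$. The components of its complement are then orthants, which are not nodal domains for $m\ge3$.
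\end{example}

On the remaining convex polyhedral cones, no fixed number of Hessians is enough.

\begin{theorem}[Absence of a uniform bound]\label{thm:unbounded}
Let $K\subset\R^n$ be a closed cone. Assume that there is a linear map $\pi\colon\R^n\to\R^3$ such that $\pi(K)\subset\R^3_+$ and $\pi(K)$ is a neighborhood of $e_1$ relative to $\R^3_+$. Then for each $N$ there is a $2$-homogeneous $\varphi\in C^{1,1}(\R^n)$, positive on $K\setminus\{0\}$, such that no $N$ matrices in $\co\HB\varphi(0)$ cover $K$.

The assumption holds for every convex polyhedral cone that does not satisfy Theorem \ref{thm:class}{\rm(iii)}, and for the cone of positive semidefinite matrices of any order at least $3$.
\end{theorem}

\begin{proof}
Let $k:=21N+1$ and $v^i:=(1,100^i,100^{2i})$ for $i=1,\dots,k$. On the open orthant put $\omega(y):=(y_1y_2y_3)^{2/3}$. With $r_a:=v_a/y_a$, we have
\[
\nabla^2\omega(y)[v]=\tfrac29\,\omega(y)\big(4(r_1r_2+r_1r_3+r_2r_3)-r_1^2-r_2^2-r_3^2\big).
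\]
For positive $v$, this is negative whenever one $r_a$ is at least $9$ times each of the others, because $4(\frac29+\frac1{81})<1$. So $\nabla^2\omega(y)[v^i]\ge0$ requires $r_a/r_b\in(\frac19,9)$ for some pair $a\ne b$. For each pair this happens for at most one $i$. Hence each matrix $\nabla^2\omega(y)$ is nonnegative at no more than three of the $v^i$.

Choose $\varepsilon\in(0,\frac13)$ so small that the independent linear forms $\ell_a(y):=y_a-\varepsilon(y_1+y_2+y_3)$ are positive at every $v^i$. Put $T:=\{y:\ell_a(y)\ge0,\ a=1,2,3\}$. Then $T\setminus\{0\}$ lies in the open orthant. Using a cutoff on the sphere, take a $2$-homogeneous function $\tilde\omega$, smooth outside the origin, that equals $\omega$ near $T\setminus\{0\}$. Define
\[
\psi:=\tilde\omega-M\sum_{a=1}^3\min\{\ell_a,0\}^2.
\]
This function is $C^{1,1}$ and nonnegative on $T$. Its gradient is differentiable exactly where $\ell_1\ell_2\ell_3\ne0$. Thus each $H\in\HB\psi(0)$ either equals $\nabla^2\omega(y)$ for some $y\in T\cap\Sigma$, or satisfies $H[v]\le c\|v\|^2-2M\ell_a(v)^2$ for some $a$ and all $v$. Here $c$ does not depend on $M$. For large $M$ the matrices of the second kind are negative at every $v^i$. So each $H\in\HB\psi(0)$ is nonnegative at no more than three of the $v^i$.

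For small $\eta>0$, the isomorphism $B:=(\ell_1,\eta\ell_2,\eta\ell_3)$ maps $T$ onto $\R^3_+$ and every $v^i$ into the cone $\pi(K)$. The surjection $S:=B^{-1}\pi$ therefore maps $K$ into $T$, and $v^i=Sd^i$ for some $d^i\in K$. For $\gamma>0$, the function $\varphi:=\psi\circ S+\gamma\|\cdot\|^2$ is positive on $K\setminus\{0\}$, and
\[
\HB\varphi(0)=\{S^THS+2\gamma I:H\in\HB\psi(0)\}.
\]
By compactness of $\HB\psi(0)$, for small $\gamma$ each of these matrices is nonnegative at no more than three of the $d^i$. Since $\dim\mathbb S^3=6$, every element of $\co\HB\varphi(0)$ is a convex combination of seven of them, by Carath\'eodory's theorem. It is thus nonnegative at no more than $21$ of the $d^i$. As $k>21N$, the first assertion follows.

For the semidefinite cone take $\pi(X):=(X_{11},X_{22},X_{33})$. Now let $K$ be a convex polyhedral cone violating (iii). Its lineality space then has codimension at least $3$ in $\mathrm{span}\,K$. Choose $v$ in the relative interior of a face of codimension $2$; it lies outside the lineality space. Let $\pi_2,\pi_3\ge0$ define the two facets containing $v$, and let $\pi_1$ be the sum of the forms defining all facets. Then $\pi_1(v)>0$, so $\pi:=(\pi_1,\pi_2,\pi_3)$ maps $\mathrm{span}\,K$ onto $\R^3$ and is open there. Near $v$, the cone $K$ is given in its span by $\pi_2,\pi_3\ge0$. Hence $\pi$ has the required property.
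\end{proof}

For nondegenerate nonlinear constraints we obtain the following.

\begin{corollary}\label{cor:nondeg}
Let $\ox$ be a local optimal solution of \eqref{P}, where $D$ is a closed cone, $g(\ox)=0$ and $\nabla g(\ox)$ is surjective. Let $\lambda$ be the unique solution of $\nabla_x\mathcal L(\ox,\lambda)=0$, and put
\[
K:=\{d:\nabla g(\ox)d\in D\cap\lambda^\perp\}.
\]
Then finitely many elements of $\HB\mathcal L(\ox,\lambda)$ cover $K$. One element suffices if $K$ is one of the cones in Theorem \ref{thm:class}{\rm(iii)}.
\end{corollary}

\begin{proof}
The multiplier exists because $\ox$ is a local minimizer of $f$ on $g^{-1}(0)$. For $d\in K$, the implicit function theorem gives $x_t=\ox+td+o(t)$ with $g(x_t)=t\nabla g(\ox)d$. Then $\mathcal L(x_t,\lambda)-\mathcal L(\ox,\lambda)=f(x_t)-f(\ox)\ge0$. By Lemma \ref{lem:basic}(iv), $\varphi:=\mathcal L(\cdot,\lambda)$ satisfies $\varphi''_-\ge0$ on $K$. Now apply Theorems \ref{thm:finite} and \ref{thm:class}.
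\end{proof}

\begin{remark}
Consider a nonlinear program whose active gradients are linearly independent, and drop the inactive constraints. Then $K\cong\R^a\times\R^b_+$, where $b$ is the number of active inequalities with a zero multiplier. If $b\le2$, one limiting Hessian of the Lagrangian is nonnegative on the whole critical cone, just as for $C^2$ data. If $b\ge3$, the number needed is finite for each problem but unbounded. By Theorem \ref{thm:unbounded}, this happens even for linear constraints and at solutions with quadratic growth.
\end{remark}

\section{Sparse multiobjective optimization problems}\label{sec:multi}

Let $f_1,\dots,f_q\in C^{1,1}(\R^n)$, and consider
\begin{equation}\label{SMP}
\mathrm{Min}\ (f_1(x),\dots,f_q(x))\ \ \text{s.t.}\ \ \|g(x)\|_0\le s.\tag{SMP}
\end{equation}
Its Lagrangian is $\mathcal L^M(x,\alpha,\lambda):=\sum_l\alpha_lf_l(x)+\langle\lambda,g(x)\rangle$.

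\begin{definition}
A feasible point $\ox$ is a \emph{local weakly efficient solution} of \eqref{SMP} if $\max_l[f_l(x)-f_l(\ox)]\ge0$ for all feasible $x$ near $\ox$. For $J\in\mathcal J(\ox)$ we put
\begin{align*}
K_J&:=\{d\in V_J:\langle\nabla f_l(\ox),d\rangle\le0,\ l=1,\dots,q\},\\
\Lambda^M_J&:=\Big\{(\alpha,\lambda)\in\R^q_+\times S_{J^c}:\sum_l\alpha_l=1,\ \nabla_x\mathcal L^M(\ox,\alpha,\lambda)=0\Big\}.
\end{align*}
\end{definition}

\begin{theorem}\label{thm:multi}
Let $\ox$ be a local weakly efficient solution of \eqref{SMP}, and let $J\in\mathcal J(\ox)$.
\begin{enumerate}
\item[\rm(i)] Under the MSCQ, a finite subset of $\bigcup_{(\alpha,\lambda)\in\Lambda^M_J}\HB\mathcal L^M(\ox,\alpha,\lambda)$ covers $K_J$.
\item[\rm(ii)] If $q=2$ and the MFCQ holds, then there are one pair $(\alpha,\lambda)\in\Lambda^M_J$ and one matrix $H\in\HB\mathcal L^M(\ox,\alpha,\lambda)$ with $\langle Hd,d\rangle\ge0$ for all $d\in K_J$.
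\end{enumerate}
\end{theorem}

\begin{proof}
(i) The function $\max_l[f_l-f_l(\ox)]$ is locally Lipschitz and has a local minimum on the feasible set at $\ox$. So \eqref{penalty} holds for $\mathcal L^M$ and $P_i=S_J$, with $\Theta$ replaced by the product of the unit simplex and $\Theta$. From there on, the proof of Theorem \ref{thm:DP} uses only two facts: the Lagrangian is affine in the multiplier, and its derivative in a critical direction is nonpositive on the polytope. Both hold here, so \eqref{liminfmax} and the conclusion follow.

(ii) We may replace the feasible set by the branch $g^{-1}(S_J)$. Near $\ox$ it is a $C^1$ manifold with tangent space $V_J$, and it satisfies the MSCQ. Let $b_l$ be the orthogonal projection of $\nabla f_l(\ox)$ onto $V_J$.

\textbf{Case 1.} $b_1=b_2=0$. Choose $\lambda^l\in S_{J^c}$ such that $\varphi_l:=f_l+\langle\lambda^l,g\rangle$ has zero gradient at $\ox$. On the branch we have $\varphi_l=f_l$. By Lemma \ref{lem:basic}(iv), the hypothesis of Theorem \ref{thm:S}(i) holds on $V_J$. Take $\alpha:=(\tau,1-\tau)$ and $\lambda:=\tau\lambda^1+(1-\tau)\lambda^2$.

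\textbf{Case 2.} $(b_1,b_2)\ne(0,0)$. The equation $\alpha_1b_1+\alpha_2b_2=0$ has at most one solution in the simplex, and $\alpha$ determines $\lambda$. By (i), $\Lambda^M_J$ is therefore a singleton $\{(\alpha,\lambda)\}$. Then \eqref{liminfmax} says that $\varphi:=\mathcal L^M(\cdot,\alpha,\lambda)$ satisfies $\varphi''_-\ge0$ on $K_J$. Since $b_1$ and $b_2$ are linearly dependent, $K_J$ is a subspace or a half-space of $V_J$. Theorem \ref{thm:class} completes the proof.
\end{proof}

\section{Conclusions}

The second-order necessary condition for a $C^{1,1}$ disjunctive program can be witnessed by finitely many multipliers and limiting Hessians under metric subregularity, though not under the ACQ alone. Among convex or centrally symmetric cones, one Hessian suffices exactly on those described by quadrics in Theorem \ref{thm:class}. On every other convex polyhedral cone the number needed is unbounded.

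Two questions remain open. The first is the classification of cones that are neither convex nor centrally symmetric. Steps 1 and 2 in the proof of Theorem \ref{thm:class} give a necessary condition for every closed cone, but we do not have a complete criterion. The second is to describe all cones on which a bounded number of Hessians suffices. This class contains the finite unions of the cones in Theorem \ref{thm:class}(iii) and excludes those in Theorem \ref{thm:unbounded}.

\end{document}
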